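\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Act}{\mathbb U}
\newcommand{\bW}{\mathbf W}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bxi}{\boldsymbol\xi}

\title{A Short Proof of the Robustness of Lipschitz Feedback Controls\\ to Near-Brownian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller designed for Brownian noise is usually run on a system whose noise is only approximately Brownian. Pradhan, Selk and Y\"uksel showed that, when the noise converges to Stratonovich Brownian motion in the rough path topology, a Lipschitz policy that is near optimal for the Brownian model remains near optimal among policies with a given Lipschitz bound. Their proof rests on the continuity theorem for rough differential equations. We give a short proof without that theorem, by rounding the true trajectory to a lattice and comparing it with finitely many It\^o solutions. We treat discounted and finite horizon costs, assuming a compact action space, a bounded Lipschitz drift, a $C_b^2$ diffusion matrix and bounded continuous costs. If the noise anticipates the Brownian motion only by a vanishing time, the policy is also near optimal among all admissible controls.
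\end{abstract}

\section{Introduction}

Brownian noise makes a control problem tractable, but the disturbance acting on a real system may be smooth or correlated in time. One therefore wants to know that a policy computed for the Brownian model loses little when the noise is changed slightly.

Pradhan, Selk and Y\"uksel proved this for Lipschitz policies and for noise that approaches Brownian motion as a rough path \cite[Theorems 5.4 and 5.8]{PSY}. They show that each true model has an optimal policy within a Lipschitz class, and extract a convergent subsequence of these policies. They then pass to the limit using Lyons' continuity theorem \cite{Lyons}, in a version with varying drift \cite[Theorem 12.11]{FV}, and the identification of rough and Stratonovich solutions \cite[Theorem 9.1]{FH}. Most of the work lies in these two quoted results. The methods available for this part of the argument are of two kinds.

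\begin{itemize}
\item \textbf{Deterministic Stability.} Lyons' theory has been simplified through discrete approximations \cite{Davie}, controlled paths \cite{Gubinelli,FH} and approximate flows \cite{Bailleul}. Beyond an easy bound on one solution, these approaches need a rough path estimate for the difference of two solutions or for the derivative of a flow. That estimate costs more than two derivatives of the diffusion matrix, since with only two, uniqueness can fail for a general rough driver \cite[Section 5]{Davie}.

\item \textbf{Comparison with It\^o Solutions.} When the driver is exactly Brownian, probability gives uniqueness with less smoothness \cite[Section 4]{Davie}. Shaposhnikov \cite{Shap}, adapting an argument of van Kampen \cite{vK}, proved path-by-path uniqueness by telescoping along a H\"older continuous stochastic flow. Dareiotis and Gerencs\'er \cite[Theorem 3.10]{DG} applied this device to rough equations. These arguments concern one fixed noise and first construct the flow.
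\end{itemize}

\noindent\textbf{Contributions.} We prove the robustness theorem of \cite{PSY} from the easy one-solution bound and elementary It\^o estimates. The telescoping idea comes from the works just mentioned. Lemma~\ref{lem:rough} is Davie's bound \cite[Lemma 3.4(a) and Remark 3]{Davie}, and \eqref{eq:milstein} is the local error of Milstein's scheme \cite{Milstein}; both are proved below. Our observation is that, once the true trajectory is rounded to a lattice, the telescoping sum involves only polynomially many It\^o solutions with deterministic starting points. A union bound controls them all, with constants that depend on the policy only through its Lipschitz bound.

This removes the continuity theorem, the identification theorem and the compactness argument for policies, and it requires no stochastic flow. The proof consists of Lemmas~\ref{lem:rough} and~\ref{lem:ito}, Proposition~\ref{prop:state} and Theorem~\ref{thm:main}. Its hypotheses, (H1)--(H3) below, are weaker than those of \cite{PSY}: two bounded derivatives replace three, nondegeneracy is dropped, and the noise may converge in probability. Section~\ref{sec:beyond} is a supplement on comparison with all admissible controls.

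\section{Description of the Problem}

\subsection{True Model and Idealized Model}

Fix $x\in\R^d$ and $\beta\in(1/3,1/2)$, and write $Z_{s,t}=Z_t-Z_s$ for the increments of a path $Z$. A \emph{rough path} is a pair $\bZ=(Z,\mathbb Z)$, with $Z_t\in\R^d$ and $\mathbb Z_{s,t}\in\R^{d\times d}$, such that
\begin{equation}\label{eq:chen}
\mathbb Z^{ij}_{s,t}=\mathbb Z^{ij}_{s,u}+\mathbb Z^{ij}_{u,t}+Z^i_{s,u}Z^j_{u,t}\qquad(s\le u\le t)
\end{equation}
and, for every $T$,
\[
\|\bZ\|_{\beta,T}:=\sup_{0\le s<t\le T}\frac{|Z_{s,t}|}{(t-s)^\beta}+\sup_{0\le s<t\le T}\frac{|\mathbb Z_{s,t}|}{(t-s)^{2\beta}}<\infty .
\]
Let $W$ be a $d$-dimensional Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. Its Stratonovich lift $\bW=(W,\mathbb W)$, with
\begin{equation}\label{eq:lift}
\mathbb W^{ij}_{s,t}=\int_s^tW^i_{s,r}\,dW^j_r+\tfrac12\delta_{ij}(t-s),
\end{equation}
is almost surely a rough path \cite[Chapter 3]{FH}. The two models are
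\begin{align}
\textbf{True Model:}\quad& dY_t=b(Y_t,U_t)\,dt+\sigma(Y_t)\,d\bxi^\epsilon_t,&& Y_0=x,\label{eq:true}\\
\textbf{Idealized Model:}\quad& dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\circ dW_t,&& X_0=x.\label{eq:ideal}
\end{align}
We make the following assumptions.
\begin{itemize}
\item[(H1)] \emph{Coefficients:} The action space $\Act$ is a compact metric space, $b:\R^d\times\Act\to\R^d$ is bounded and Lipschitz, and $\sigma\in C_b^2(\R^d;\R^{d\times d})$.
\item[(H2)] \emph{Costs:} The functions $c:\R^d\times\Act\to\R$ and $H:\R^d\to\R$ are bounded and continuous.
\item[(H3)] \emph{Noise:} The $\bxi^\epsilon$ are random rough paths, not necessarily adapted or geometric, and $\|\bxi^\epsilon-\bW\|_{\beta,T}\to0$ in probability as $\epsilon\to0$, for every $T$. For the finite horizon criterion only the given horizon is needed.
\end{itemize}

To interpret the equations, call a measurable function $f(t,y)$ a \emph{$K$-drift} if it is bounded by $K$ and $K$-Lipschitz in $y$. Let $\sigma_j$ be the columns of $\sigma$. The functions $g_{ij}=(D\sigma_j)\sigma_i$ are bounded and Lipschitz. The idealized model with drift $f$ is the It\^o equation
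\begin{equation}\label{eq:ito}
dX_t=\hat f(t,X_t)\,dt+\sigma(X_t)\,dW_t,\qquad \hat f=f+\tfrac12\sum_i g_{ii}.
\end{equation}
For the true model we use Davie's formulation \cite{Davie}, based on the one-step map
\[
\Phi^{\bZ}_{s,t}(y)=y+\int_s^tf(r,y)\,dr+\sigma(y)Z_{s,t}+\sum_{i,j}g_{ij}(y)\mathbb Z^{ij}_{s,t}.
\]

\begin{definition}\label{def:sol}
A continuous path $Y$ with $Y_0=x$ \emph{solves} $dY=f(t,Y)\,dt+\sigma(Y)\,d\bZ$ if $Y_t-\Phi^{\bZ}_{s,t}(Y_s)=o(t-s)$ as $t-s\downarrow0$, uniformly on bounded time intervals.
\end{definition}

This includes the controlled path solutions used in \cite{PSY}, whose remainder is $O((t-s)^{3\beta})$ \cite[Theorem 4.10]{FH}. It also includes classical solutions when $Z$ is piecewise $C^1$ and $\mathbb Z$ is its iterated integral. For each control, $Y^\epsilon$ denotes \emph{any} measurable process whose paths almost surely solve \eqref{eq:true}. One exists by Remark~\ref{rem:exist}, and uniqueness is not needed.

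\subsection{Cost Evaluation Criteria}

Given a discount rate $\alpha>0$ or a horizon $T>0$, the idealized cost is
\[
J_0(U)=\E\int_0^\infty e^{-\alpha t}c(X_t,U_t)\,dt
\qquad\text{or}\qquad
J_0(U)=\E\Big[\int_0^Tc(X_t,U_t)\,dt+H(X_T)\Big].
\]
The true cost $J_\epsilon(U)$ is the same expression with $Y^\epsilon$ in place of $X$. For a relaxed control, $U_t$ is a probability measure on $\Act$, against which $b$ and $c$ are integrated. Let $V_0$ be the infimum of $J_0$ over non-anticipative relaxed controls. We use only that this class contains the $(\mathcal F_t)$-progressive ones.

Let $F_L$ be the set of Borel policies $h:[0,\infty)\times\R^d\to\Act$ that are $L$-Lipschitz in the state. We write $J_0(h)$ and $J_\epsilon(h)$ for the costs when $h$ is used as feedback in the respective model. Then $f(t,y)=b(y,h(t,y))$ is a $K$-drift, with $K$ depending only on $b$ and $L$. A policy $v$ is \emph{Lipschitz} if it lies in some $F_L$, and \emph{$\delta$-optimal} if $J_0(v)\le V_0+\delta$. Relaxed policies are covered too, since replacing $\Act$ by $\mathcal P(\Act)$ with the $1$-Wasserstein metric preserves (H1) and (H2).

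\subsection{Problem Statement}

For a nonempty class $\mathcal H\subset F_L$, put $V_\epsilon^{\mathcal H}=\inf_{h\in\mathcal H}J_\epsilon(h)$. We must show that every Lipschitz $\delta$-optimal policy $v$ satisfies
\[
J_\epsilon(v)\le V_\epsilon^{\mathcal H}+2\delta\qquad\text{for all small }\epsilon.
\]
In \cite{PSY}, $\mathcal H$ consists of the stationary $L$-Lipschitz policies for the discounted cost, and of the policies that are $L$-Lipschitz in time and state for the finite horizon cost. The existence of Lipschitz $\delta$-optimal policies is a separate question about the idealized model alone; see \cite{PY}.

\section{Supporting Results}

Constants $C$ may change from line to line. They depend only on $d,\beta,\sigma$ and, where these occur, on $T,K,N,p$. Both lemmas use the inequality
\begin{equation}\label{eq:taylor}
\Big|\sigma_j(z)-\sigma_j(y)-\sum_ig_{ij}(y)w^i\Big|\le C\big(|z-y-\sigma(y)w|+|w|^2\big),\qquad y,z,w\in\R^d.
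\end{equation}
To see it, replace $z$ by $y+\sigma(y)w$ using the Lipschitz bound on $\sigma_j$, and apply Taylor's formula.

\subsection{One Step of the True Model}

The first lemma makes the remainder in Definition~\ref{def:sol} uniform.

\begin{lemma}\label{lem:rough}
Suppose (H1) holds, $f$ is a $K$-drift and $\|\bZ\|_{\beta,T}\le N$. Then every solution $Y$ satisfies
\[
|Y_t-\Phi^{\bZ}_{s,t}(Y_s)|\le C(t-s)^{3\beta},\qquad |Y_t-x|\le C\qquad(0\le s\le t\le T).
\]
\end{lemma}

\begin{proof}
Put $R_{s,t}=Y_t-\Phi^{\bZ}_{s,t}(Y_s)$. Let $s\le u\le t$ and $\tau=t-s$. By \eqref{eq:chen},
\begin{align*}
R_{s,t}-R_{s,u}-R_{u,t}={}&\int_u^t\big(f(r,Y_u)-f(r,Y_s)\big)\,dr+\sum_{i,j}\big(g_{ij}(Y_u)-g_{ij}(Y_s)\big)\mathbb Z^{ij}_{u,t}\\
&+\sum_j\Big(\sigma_j(Y_u)-\sigma_j(Y_s)-\sum_ig_{ij}(Y_s)Z^i_{s,u}\Big)Z^j_{u,t}.
\end{align*}
The definition of $R$ gives $|Y_{s,u}|\le|R_{s,u}|+C\tau^\beta$ and $|Y_{s,u}-\sigma(Y_s)Z_{s,u}|\le|R_{s,u}|+C\tau^{2\beta}$. Use the first bound on the first line, and the second together with \eqref{eq:taylor} on the second line, to get
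\begin{equation}\label{eq:split}
|R_{s,t}|\le(1+C\tau^\beta)|R_{s,u}|+|R_{u,t}|+C\tau^{3\beta}.
\end{equation}
For $\eta\le T$, let $m(\eta)$ be the supremum of $|R_{s,t}|/(t-s)$ over subintervals of $[0,T]$ of length at most $\eta$. Taking $u$ to be the midpoint yields
\[
m(\eta)\le(1+C\eta^\beta)\,m(\eta/2)+C\eta^{3\beta-1}.
\]
Iterate this inequality. Since $\prod_{k\ge0}(1+CT^\beta2^{-k\beta})<\infty$, $3\beta>1$ and $m(2^{-k}\eta)\to0$, we obtain $m(\eta)\le C\eta^{3\beta-1}$. This is the first claim, and the second follows by taking $s=0$.
\end{proof}

\begin{remark}[Existence]\label{rem:exist}
As in \cite{Davie}, the same computation produces a solution. Iterate $\Phi^{\bZ}$ from $x$ on the grid of mesh $1/n$, so that $R=0$ on single steps. Any longer grid interval splits into two grid intervals, each of at most $2/3$ its length. Hence \eqref{eq:split}, iterated with ratio $2/3$, gives the bounds of the lemma on the grid, uniformly in $n$. The linear interpolants $Y^{(n)}$ are therefore relatively compact for locally uniform convergence, and every cluster point is a solution. For random data, the distance from a fixed path $y$ to the set of cluster points is $\liminf_n\operatorname{dist}(y,Y^{(n)})$, which is measurable. The Kuratowski--Ryll-Nardzewski theorem then selects a cluster point measurably.
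\end{remark}

\subsection{Restarting the Idealized Model}

Write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, with $p\ge2$. For progressive integrands, the Burkholder--Davis--Gundy and Minkowski inequalities give
\begin{equation}\label{eq:bdg}
\Big\|\int_s^tA_r\,dr+\int_s^tB_r\,dW_r\Big\|_p\le\int_s^t\|A_r\|_p\,dr+C\Big(\int_s^t\|B_r\|_p^2\,dr\Big)^{1/2}.
\end{equation}
Let $X^{s,y}$ be the strong solution of \eqref{eq:ito} started at time $s$ from the deterministic point $y$. The next lemma measures the effect of restarting it at a later time $u$ from a point $z$.

\begin{lemma}\label{lem:ito}
Suppose (H1) holds and $f$ is a $K$-drift, either deterministic or $(\mathcal F_t)$-progressive. Then for $p\ge2$, $0\le s<u\le t\le T$ and $y,z\in\R^d$,
\[
\bigg\|\frac{X^{s,y}_t-X^{u,z}_t}{|z-\Phi^{\bW}_{s,u}(y)|+(u-s)^{3/2}}\bigg\|_p\le C .
\]
\end{lemma}

\begin{proof}
Write $X=X^{s,y}$ and $\tau=u-s$. For $r\in[s,u]$, \eqref{eq:bdg} gives first $\|X_r-y\|_p\le C\tau^{1/2}$, and then $\|X_r-y-\sigma(y)W_{s,r}\|_p\le C\tau$. By \eqref{eq:lift},
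\[
X_u-\Phi^{\bW}_{s,u}(y)=\int_s^u\big(\hat f(r,X_r)-\hat f(r,y)\big)\,dr+\sum_j\int_s^u\Big(\sigma_j(X_r)-\sigma_j(y)-\sum_ig_{ij}(y)W^i_{s,r}\Big)dW^j_r .
\]
The first integrand has $L^p$ norm at most $C\tau^{1/2}$. By \eqref{eq:taylor}, the others have norm at most $C\tau$. Thus
\begin{equation}\label{eq:milstein}
\|X_u-\Phi^{\bW}_{s,u}(y)\|_p\le C\tau^{3/2}.
\end{equation}
Let $\lambda$ be the denominator in the statement, and set $D_r=(X_r-X^{u,z}_r)/\lambda$ for $r\ge u$. By \eqref{eq:milstein}, $\|D_u\|_p\le C$. The factor $1/\lambda$ is bounded and $\mathcal F_u$-measurable, so it passes inside stochastic integrals over $[u,r]$. As $\hat f$ and $\sigma$ are Lipschitz, \eqref{eq:bdg} gives $\|D_r\|_p^2\le C+C\int_u^r\|D_q\|_p^2\,dq$. Gronwall's lemma completes the proof.
\end{proof}

\section{Main Results}

\subsection{General Robustness Theorem}

We first show that the true state approaches the idealized state uniformly over the drift. The costs involve only one time at a time, so no supremum over the path is needed.

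\begin{proposition}\label{prop:state}
Suppose (H1) and (H3) hold. For each deterministic $K$-drift $f$, let $Y^\epsilon$ and $X$ be the true and idealized states with drift $f$. Then for every $\gamma>0$,
\[
\lim_{\epsilon\to0}\ \sup_f\ \sup_{t\le T}\ \PP\big(|Y^\epsilon_t-X_t|>\gamma\big)=0 .
\]
\end{proposition}

\begin{proof}
Fix $p>(4d+1)/(3\beta-1)$ and integers $N,n\ge1$. Consider the event
\[
A=\big\{\|\bW\|_{\beta,T}\le N,\ \ \|\bxi^\epsilon-\bW\|_{\beta,T}\le n^{-2}\big\}.
\]
The constants below do not depend on $n,\epsilon,t$ or $f$.

\emph{Rounding.} Given $t\in(0,T]$, put $t_k=kt/n$, and let $y_k$ be a point of $x+n^{-2}\mathbb Z^d$ nearest to $Y^\epsilon_{t_k}$. On $A$, Lemma~\ref{lem:rough} applies to $\bxi^\epsilon$ with the bound $N+1$. It shows that $y_0,\dots,y_n$ lie in a deterministic set $G$ of at most $Cn^{2d}$ lattice points, and that
\begin{equation}\label{eq:pseudo}
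|y_{k+1}-\Phi^{\bW}_{t_k,t_{k+1}}(y_k)|\le Cn^{-3\beta}.
\end{equation}
Indeed, the lemma gives this bound for $\bxi^\epsilon$ and the unrounded points. Replacing $\bxi^\epsilon$ by $\bW$ costs at most $Cn^{-2}$. So does rounding, because $\Phi^{\bW}_{t_k,t_{k+1}}$ is $C$-Lipschitz on $A$.

\emph{Union bound.} The points $y_k$ may depend on the future of $W$, so we control all their possible values at once. Let
\[
Q=\max_{0\le k<n}\ \max_{y,z\in G}\ \frac{|X^{t_k,y}_t-X^{t_{k+1},z}_t|}{|z-\Phi^{\bW}_{t_k,t_{k+1}}(y)|+(t/n)^{3/2}} .
\]
This is a maximum of at most $Cn^{4d+1}$ terms. Bounding $Q^p$ by the sum of their $p$th powers, Lemma~\ref{lem:ito} gives $\E Q\le Cn^{(4d+1)/p}$.

\emph{Telescoping.} On $A$ we have $X^{t_0,y_0}_t=X_t$ and $X^{t_n,y_n}_t=y_n$. By \eqref{eq:pseudo} and $3\beta<3/2$,
\[
|X_t-Y^\epsilon_t|\le|y_n-Y^\epsilon_t|+\sum_{k=0}^{n-1}\big|X^{t_k,y_k}_t-X^{t_{k+1},y_{k+1}}_t\big|\le C(1+Q)\,n^{1-3\beta}.
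\]
Markov's inequality now yields
\[
\PP\big(|Y^\epsilon_t-X_t|>\gamma\big)\le\PP\big(\|\bxi^\epsilon-\bW\|_{\beta,T}>n^{-2}\big)+\frac C\gamma\,n^{1-3\beta+(4d+1)/p}+\PP\big(\|\bW\|_{\beta,T}>N\big).
\]
The right side does not involve $f$ or $t$, and the exponent of $n$ in the middle term is negative. Let $\epsilon\to0$, then $n\to\infty$, then $N\to\infty$.
\end{proof}

The robustness theorem follows for both criteria together. Part (ii) contains \cite[Theorems 5.4 and 5.8]{PSY}, and part (iii) contains \cite[Theorems 5.3 and 5.7]{PSY}.

\begin{theorem}\label{thm:main}
Suppose (H1)--(H3) hold, and consider either cost criterion. Let $L<\infty$, $\emptyset\ne\mathcal H\subset F_L$ and $\delta>0$.
\begin{itemize}
\item[(i)] $\Delta_\epsilon:=\sup_{h\in F_L}|J_\epsilon(h)-J_0(h)|\to0$ as $\epsilon\to0$.
\item[(ii)] If $v$ is a Lipschitz $\delta$-optimal policy of the idealized model, then $J_\epsilon(v)\le V^{\mathcal H}_\epsilon+2\delta$ for all sufficiently small $\epsilon$.
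\item[(iii)] If moreover $v\in\mathcal H$, then $\lim_{\epsilon\to0}|V^{\mathcal H}_\epsilon-V_0|\le\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\phi$ range over $H$ and the functions $y\mapsto c(y,h(r,y))$, with $h\in F_L$ and $r\ge0$. These share a bound $M$. Since $\Act$ is compact, they also share a modulus of continuity $w_R$ on each ball $\{|y-x|\le R+1\}$. By \eqref{eq:bdg}, $\E|X_t-x|^2\le C$ for $t\le T$. Hence, under any policy in $F_L$ and for $\gamma\le1$,
\begin{equation}\label{eq:cost}
\E|\phi(Y^\epsilon_t)-\phi(X_t)|\le w_R(\gamma)+2M\Big(\PP\big(|Y^\epsilon_t-X_t|>\gamma\big)+CR^{-2}\Big).
\end{equation}
Let $\epsilon\to0$, then $\gamma\to0$, then $R\to\infty$. By Proposition~\ref{prop:state}, the left side tends to zero uniformly in $\phi$, in $t\le T$ and in the policy. Integrating over $[0,T]$ and adding the terminal cost proves (i) for the finite horizon. For the discounted cost, times after $T$ contribute at most $2Me^{-\alpha T}/\alpha$ to $\Delta_\epsilon$, and $T$ is arbitrary.

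For (ii), enlarge $L$ so that $v\in F_L$. Then for every $h\in\mathcal H$,
\[
J_\epsilon(v)\le J_0(v)+\Delta_\epsilon\le J_0(h)+\delta+\Delta_\epsilon\le J_\epsilon(h)+\delta+2\Delta_\epsilon ,
\]
and $2\Delta_\epsilon\le\delta$ for small $\epsilon$. For (iii), part (i) gives $V^{\mathcal H}_\epsilon\to\inf_{\mathcal H}J_0\in[V_0,V_0+\delta]$.
\end{proof}

\subsection{Application: Approximations of Brownian Motion}

The canonical lifts of piecewise linear, mollified and Karhunen--Lo\`eve approximations of $W$ on $[0,T]$ converge to $\bW$ in probability for $\|\cdot\|_{\beta,T}$. So do the lifts of fractional Brownian motions, suitably coupled, as the Hurst parameter tends to $1/2$. See \cite[Chapters 13 and 15]{FV} and the references in \cite[Section 4]{PSY}. These known facts concern the noise alone and serve only to verify (H3). Theorem~\ref{thm:main} then gives \cite[Theorems 5.9 and 5.10]{PSY}, with the approximations taken to converge on every bounded interval in the discounted case.

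\subsection{Comparison with All Admissible Controls}\label{sec:beyond}

Let $V_\epsilon$ be the infimum of $J_\epsilon$ over all relaxed controls that are progressive for the natural filtration of the path $\xi^\epsilon$. A comparison with $V_\epsilon$ is sketched for piecewise linear noise in \cite[Section 5.3]{PSY}. Our argument proves it under a condition that covers this case, as well as mollifiers whose supports shrink to zero.

\begin{theorem}\label{thm:all}
Suppose (H1)--(H3) hold, and that there are numbers $0\le\ell_\epsilon\to0$ such that $\xi^\epsilon_t$ is $\mathcal F_{t+\ell_\epsilon}$-measurable for every $t$. Then, for either criterion and $\delta>0$, every Lipschitz $\delta$-optimal policy $v$ satisfies $J_\epsilon(v)\le V_\epsilon+2\delta$ for all sufficiently small $\epsilon$.
\end{theorem}

\begin{proof}
Write $\ell=\ell_\epsilon$. Extend a control $U$ of the true model to negative times by a fixed action, and put $\tilde U_t=U_{t-\ell}$. This control is $(\mathcal F_t)$-progressive. Let $Y^\epsilon$ be the true state under $U$, and $X$ the idealized state under $\tilde U$. For all $s\le t$ and $y$,
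\[
\Big|\int_s^t\big(b(y,U_r)-b(y,\tilde U_r)\big)\,dr\Big|\le2\|b\|_\infty\ell .
\]
The proof of Proposition~\ref{prop:state} applies to this pair, because Lemma~\ref{lem:rough} is pathwise and Lemma~\ref{lem:ito} allows progressive drifts. The only change is the extra error $2\|b\|_\infty\ell$ in \eqref{eq:pseudo}, which is below $n^{-2}$ for small $\epsilon$. So $Y^\epsilon_t-X_t\to0$ in probability, uniformly in $U$ and $t\le T$.

Since $\|X_{t+\ell}-X_t\|_2\le C\sqrt\ell$, the same holds for $Y^\epsilon_t-X_{t+\ell}$ with $t\le T-\ell$. The functions $c(\cdot,\mu)$, $\mu\in\mathcal P(\Act)$, share a bound and local moduli of continuity. As in \eqref{eq:cost}, it follows that
\[
\E|c(Y^\epsilon_t,U_t)-c(X_{t+\ell},\tilde U_{t+\ell})|\to0,\qquad \E|H(Y^\epsilon_T)-H(X_T)|\to0,
\]
with the same uniformity. Shifting time by $\ell$ changes either cost integral by $O(\ell)$, and the discounted tail is bounded as before. Hence $\sup_U|J_\epsilon(U)-J_0(\tilde U)|\to0$, so that $\liminf_{\epsilon\to0} V_\epsilon\ge V_0$. Finally, $J_\epsilon(v)\to J_0(v)\le V_0+\delta$ by Theorem~\ref{thm:main}(i).
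\end{proof}

\begin{remark}
The problem statement in \cite[Section 2.4]{PSY} is written with $V_\epsilon$, whereas the theorems there use $V_\epsilon^{\mathcal H}$. For general noise the restriction to $\mathcal H$ cannot be dropped. Take $d=T=1$, $x=0$, $\Act=[-1,1]$, $b(y,u)=u$, $\sigma=1$, $c(y,u)=u^2/2$ and $H(y)=a\sin y$, with $a>0$ small.

The function $\psi(t,y)=-\log\E e^{-H(y+W_{1-t})}$ satisfies $\psi_t+\frac12\psi_{yy}=\frac12\psi_y^2$ and $|\psi_y|\le a$. By It\^o's formula and completion of the square, the Lipschitz policy $v=-\psi_y$ is optimal, and
\[
J_0(v)=\psi(0,0)=-\tfrac12a^2\,\E\sin^2W_1+O(a^3).
\]
A Karhunen--Lo\`eve partial sum $\xi^\epsilon$ is analytic in time, so the control $U_t=-a\cos\xi^\epsilon_1$, $t>0$, is admissible for the true model. Its cost tends to
\[
\E\big[\tfrac12a^2\cos^2W_1+a\sin(W_1-a\cos W_1)\big]=-\tfrac12a^2\,\E\cos^2W_1+O(a^3).
\]
Since $\E\cos2W_1=e^{-2}$, we get $\liminf_{\epsilon\to0}(J_\epsilon(v)-V_\epsilon)\ge\frac12a^2e^{-2}+O(a^3)>0$.
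\end{remark}

\section{Conclusion}

Under (H1)--(H3), the true cost converges to the idealized cost uniformly over policies with a given Lipschitz bound, and robustness within that class follows. The rough path hypothesis is used only to show that the true trajectory nearly follows the Brownian Milstein scheme. Because the limiting noise is Brownian, the accumulation of the one-step errors can then be controlled by It\^o estimates alone.

\end{document}
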